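# A Short Proof of Consistency of Regularized Loss Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove the loss consistency theorem of Honorio & Jaakkola (2014), with its original assumptions and constants, by one chain of three inequalities. Norm consistency then follows from a definition, and support and sign recovery from one cycle of implications. The proofs are shorter than the original ones. The central chain, however, is the classical argument for structural risk minimization, which we match but do not simplify further. We show that little room for simplification remains: the bound can hold with equality, and none of the five elementary premises in the chain can be omitted.

## 1. Introduction

A learning algorithm often selects a hypothesis by minimizing an *empirical loss* plus a *regularizer*. Its output is then compared with the *true hypothesis*, which minimizes the expected loss. One can compare their expected losses (*loss consistency*), their positions (*norm consistency*), their supports (*sparsistency*) or their signs (*sign consistency*).

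Honorio & Jaakkola (2014) obtained all four guarantees without convexity, smoothness, boundedness or independence. Their main theorem concerns loss consistency, and the other guarantees are deduced from it. Li & Honorio (2018) extended that theorem to perturbed data. Related bounds, proportional to the penalty of the true hypothesis, are known for high-dimensional regression (Lederer et al., 2016) and regularized likelihood estimation (Zhuang & Lederer, 2017).

The closest earlier argument comes from structural risk minimization (Vapnik, 1998; Bartlett et al., 2000; Shalev-Shwartz & Ben-David, 2014, Chapter 7). If a penalty dominates the gap between empirical and expected loss, then the penalized objective is an upper bound on the expected loss. Its minimizer therefore competes with every hypothesis, up to twice the penalty of that hypothesis. Bartlett (2008) already describes this fact as well known, and Sterkenburg (2026) gives a recent account of the method. Passing from an $\ell_\infty$ bound to sign recovery by thresholding is also standard; see Lounici (2008) and the related work of Meinshausen & Yu (2009) and Zhou (2009).

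In this paper, we run the classical argument directly on the regularized objective. We keep the actual deviation bound at the comparison point, instead of replacing it by the penalty, which gives the exact constant of Honorio & Jaakkola (2014). Their proof passes through an exact empirical minimizer, rearranges the optimality inequality, and then cancels two terms over a six-line calculation. None of this is needed here.

**We do not obtain a proof simpler than the classical argument itself**, which is the simplest we know. What we provide is a shorter derivation of all four guarantees, a repair of the inverse function used in the original statements, and examples showing that no premise of the central chain is superfluous. No outside result is used in the proofs.

## 2. Preliminaries

Let $\mathcal H$ be a hypothesis class. Let $\widehat{\mathcal L}_n:\mathcal H\to\mathbb R$ be an empirical loss computed from $n$ samples with an arbitrary joint distribution. Write $\mathcal L(\theta)=\mathbb E[\widehat{\mathcal L}_n(\theta)]\in\mathbb R$, and let $\theta^*$ minimize $\mathcal L$. For a regularizer $\mathcal R$ and a parameter $\lambda_n>0$, the *objective* is

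$$\mathcal J(\theta)=\widehat{\mathcal L}_n(\theta)+\lambda_n\mathcal R(\theta).\tag{1}$$

Given $\xi\ge0$, we study any *$\xi$-approximate empirical minimizer* $\widehat\theta_n$, meaning that

$$(\forall\theta\in\mathcal H)\quad \mathcal J(\widehat\theta_n)\le\mathcal J(\theta)+\xi.\tag{2}$$

For loss consistency, $\mathcal H$ can be any set. For the other guarantees, hypotheses are vectors with real coordinates $\theta_i$, and $\|\theta\|_\infty=\sup_i|\theta_i|$. The following three assumptions are those of Honorio & Jaakkola (2014).

### 2.1. Scaled Uniform Convergence

The first assumption allows larger estimation errors at hypotheses of larger scale.

**Assumption A** (Scaled uniform convergence). *There are a scale function $c:\mathcal H\to[0,\infty)$ and a rate $\varepsilon_{n,\delta}>0$ such that the event*

$$(\forall\theta\in\mathcal H)\quad|\widehat{\mathcal L}_n(\theta)-\mathcal L(\theta)|\le\varepsilon_{n,\delta}\,c(\theta)\tag{3}$$

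*has probability at least $1-\delta$. The rate is nonincreasing in $n$ and $\delta$, and tends to zero as $n\to\infty$ for each $\delta\in(0,1)$.*

### 2.2. Super-Scale Regularizers

The second assumption makes the regularizer at least as large as the scale.

**Assumption B** (Super-scale regularization). *For some $r:[0,\infty)\to[0,\infty)$ with $r(z)\ge z$ for all $z$,*

$$(\forall\theta\in\mathcal H)\quad r(c(\theta))\le\mathcal R(\theta)<\infty.\tag{4}$$

We use only the consequence $0\le c\le\mathcal R<\infty$.

### 2.3. Norm-Loss Monotonicity

The third assumption converts excess loss into distance.

**Assumption C** (Norm-loss monotonicity). *For some nondecreasing $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$,*

$$(\forall\theta\in\mathcal H)\quad b(\|\theta-\theta^*\|_\infty)\le\mathcal L(\theta)-\mathcal L(\theta^*).\tag{5}$$

For $z\ge0$, we use the standard generalized inverse

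$$b^\dagger(z)=\sup\{t\ge0: b(t)\le z\}\in[0,\infty].\tag{6}$$

The original definition is $\max\{t:b(t)=z\}$, but monotonicity does not ensure that this maximum exists. For $b(t)=\lfloor t\rfloor$, it exists for no $z$. The following claim shows that nothing is lost by using (6).

**Claim i** (Agreement of the inverses). *Whenever $\max\{t:b(t)=z\}$ exists, it equals $b^\dagger(z)$.*

## 3. Theoretical Results

Throughout this section, let $\alpha\ge1$ and $\lambda_n=\alpha\varepsilon_{n,\delta}$, and write

$$\Delta=\varepsilon_{n,\delta}\big(\alpha\mathcal R(\theta^*)+c(\theta^*)\big)+\xi.\tag{7}$$

All three conclusions below hold on the single event (3), simultaneously for every $\widehat\theta_n$ satisfying (2).

### 3.1. Loss Consistency

We begin with the main theorem.

**Theorem 1** (Loss consistency; Honorio & Jaakkola, 2014). *If Assumptions A and B hold, then with probability at least $1-\delta$,*

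$$\mathcal L(\widehat\theta_n)-\mathcal L(\theta^*)\le\Delta.\tag{8}$$

(All proofs are in Appendix A.)

The reason is that the algorithm approximately minimizes a function $\mathcal J$ that lies above $\mathcal L$. It therefore suffices to bound $\mathcal J$ at the single point $\theta^*$.

### 3.2. Norm Consistency

We next bound the distance to the true hypothesis.

**Theorem 2** (Norm consistency; Honorio & Jaakkola, 2014). *If Assumptions A, B and C hold, then with probability at least $1-\delta$,*

$$\|\widehat\theta_n-\theta^*\|_\infty\le b^\dagger(\Delta).\tag{9}$$

The proof is unchanged if another norm is used in both (5) and (9).

### 3.3. Sparsistency and Sign Consistency

Finally, we threshold the estimate at a level $\tau$ by setting

$$\widetilde\theta_i=\widehat\theta_{n,i}\,1\big[|\widehat\theta_{n,i}|>\tau\big].\tag{10}$$

With the convention $\operatorname{sgn}(0)=0$, support and sign recovery become one statement.

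**Theorem 3** (Sparsistency and sign consistency; Honorio & Jaakkola, 2014). *Suppose that Assumptions A, B and C hold, that $\tau=b^\dagger(\Delta)$ is finite, and that every nonzero coordinate of $\theta^*$ has magnitude greater than $2\tau$. Then with probability at least $1-\delta$,*

$$(\forall i)\quad\operatorname{sgn}(\widetilde\theta_i)=\operatorname{sgn}(\theta_i^*).\tag{11}$$

*In particular, $\widetilde\theta$ and $\theta^*$ have the same support.*

## 4. Examples

The examples in this section are not needed for Theorems 1–3. They show how little can be removed from the bound (8) or from its proof.

### 4.1. Equality in the Loss Bound

First, the bound cannot be lowered in general.

**Claim ii** (Equality). *For every $n$, $\alpha\ge1$, $\xi\ge0$ and $\delta\in(0,1/2)$, there is a problem satisfying Assumptions A and B, with $c(\theta^*)=\mathcal R(\theta^*)=1$, in which a $\xi$-approximate empirical minimizer attains equality in (8) with probability at least $1-\delta$.*

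### 4.2. Necessity of the Premises

Write $\varepsilon=\varepsilon_{n,\delta}$ and keep $\lambda_n=\alpha\varepsilon$. By the *elementary premises* of Theorem 1, we mean $\alpha\ge1$ together with the following four inequalities for each $\theta\in\mathcal H$:

$$\begin{aligned}
\mathcal L(\theta)&\le\widehat{\mathcal L}_n(\theta)+\varepsilon c(\theta), &\qquad c(\theta)&\le\mathcal R(\theta),\\
\widehat{\mathcal L}_n(\theta)&\le\mathcal L(\theta)+\varepsilon c(\theta), &\qquad \mathcal J(\widehat\theta_n)&\le\mathcal J(\theta)+\xi.
\end{aligned}$$

Besides the standing conditions $c\ge0$ and $\varepsilon>0$, the proof of Theorem 1 needs only the five premises listed in Table 1.

**Claim iii** (No premise can be omitted). *Fix $n$, $\xi\ge0$ and $\delta\in(0,1/2)$. For each premise in Table 1, there are a problem and an estimator such that, on an event of probability $1-\delta$, every other elementary premise holds but (8) fails.*

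*Table 1. The five premises. Each row gives the parameters of a counterexample, constructed in Appendices A.5 and A.6, in which only that premise is violated.*

| | Premise | $\alpha$ | $u$ | $v$ | $\rho$ | $d$ |
|---|---|---|---|---|---|---|
| P1 | $\mathcal L(\widehat\theta_n)\le\widehat{\mathcal L}_n(\widehat\theta_n)+\varepsilon c(\widehat\theta_n)$ | 1 | 1 | 2 | 1 | 3 |
| P2 | $c(\widehat\theta_n)\le\mathcal R(\widehat\theta_n)$ | 1 | 1 | 1 | 0 | 3 |
| P3 | $\alpha\ge1$ | 1/2 | 1 | 1 | 1 | 2 |
| P4 | $\mathcal J(\widehat\theta_n)\le\mathcal J(\theta^*)+\xi$ | 1 | 1 | 1 | 1 | 3 |
| P5 | $\widehat{\mathcal L}_n(\theta^*)\le\mathcal L(\theta^*)+\varepsilon c(\theta^*)$ | 1 | 2 | 1 | 1 | 3 |

Thus every general derivation of (8) from the elementary premises must use P1–P5. The proof in Appendix A.1 uses each of them once.

## 5. Concluding Remarks

Loss consistency in this framework is an instance of the classical principle of minimizing an upper bound on the expected loss. The original proof also rests on P1–P5, so our saving over it lies in the calculation and not in the facts used. Claim iii shows that the list of facts cannot be shortened. Counting premises is only one measure of simplicity, and we do not claim optimality under every measure.

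## A. Detailed Proofs

We abbreviate $\varepsilon=\varepsilon_{n,\delta}$ and $\widehat\theta=\widehat\theta_n$. In A.1–A.3, we work on the event (3), which has probability at least $1-\delta$.

### A.1. Proof of Theorem 1

*Proof.* Assumption B and $\alpha\ge1$ give $\varepsilon c\le\lambda_n\mathcal R$. Applying (3), then (2), then (3) again, we get

$$\mathcal L(\widehat\theta)\;\le\;\mathcal J(\widehat\theta)\;\le\;\mathcal J(\theta^*)+\xi\;\le\;\mathcal L(\theta^*)+\underbrace{\varepsilon c(\theta^*)+\lambda_n\mathcal R(\theta^*)+\xi}_{\Delta}.\qquad\square$$

### A.2. Proof of Theorem 2

*Proof.* By (5) and (8), the number $\|\widehat\theta-\theta^*\|_\infty$ belongs to $\{t\ge0:b(t)\le\Delta\}$, whose supremum is $b^\dagger(\Delta)$. $\square$

### A.3. Proof of Theorem 3

*Proof.* By (9), $|\widehat\theta_i-\theta_i^*|\le\tau$ for all $i$. Together with the condition on the nonzero coordinates, this gives

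$$\widehat\theta_i>\tau\;\Longrightarrow\;\theta_i^*>0\;\Longrightarrow\;\theta_i^*>2\tau\;\Longrightarrow\;\widehat\theta_i>\tau.$$

Hence $\widetilde\theta$ and $\theta^*$ are positive at the same coordinates. Negating the vectors shows that they are also negative at the same coordinates, and (11) follows. $\square$

### A.4. Proof of Claim i

*Proof.* Let $m$ be the maximum, so that $b(m)=z$. For $t>m$, monotonicity gives $b(t)\ge z$, and maximality of $m$ excludes equality. Thus $m$ is the largest $t$ with $b(t)\le z$. $\square$

### A.5. Proof of Claim ii

*Proof.* We define a family of problems that also serves for Claim iii. Take $\mathcal H=\mathbb R$, $c(\theta)=|\theta|$ and $\varepsilon=1/n$. Let $S$ equal $1$ with probability $1-\delta$ and $-(1-\delta)/\delta$ otherwise, so that $\mathbb E[S]=0$. Let all $n$ samples equal $S$, which is allowed because independence is not required. For parameters $u,v,\rho\ge0$ and $d,\alpha>0$, set

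$$\begin{aligned}
\mathcal L(\theta)&=(d\varepsilon+\xi)\,1[\theta\ne1],\\
\widehat{\mathcal L}_n(\theta)&=\mathcal L(\theta)+\varepsilon S\big(u\,1[\theta=1]-v\,1[\theta=-1]\big),\\
\mathcal R(\theta)&=|\theta|\,1[\theta\ne-1]+\rho\,1[\theta=-1].
\end{aligned}$$

Then $\mathbb E[\widehat{\mathcal L}_n]=\mathcal L$, the unique true hypothesis is $\theta^*=1$, and $\Delta=(\alpha+1)\varepsilon+\xi$. On the event $S=1$,

$$\mathcal J(\theta)=\begin{cases}
(u+\alpha)\varepsilon, & \theta=1,\\
(d-v+\alpha\rho)\varepsilon+\xi, & \theta=-1,\\
(d+\alpha|\theta|)\varepsilon+\xi, & \text{otherwise.}
\end{cases}\tag{12}$$

When $S\ne1$, let $\widehat\theta$ be an exact minimizer of $\mathcal J$. One exists in $\{-1,0,1\}$, since the last line of (12) holds for either value of $S$.

For the present claim, choose $u=v=\rho=1$ and $d=\alpha+1$. Assumption B holds with $r(z)=z$, and (3) holds when $S=1$. Since $|S|\le1/\delta$, Assumption A holds at every level $\delta'$, with rate $1/n$ for $\delta'\ge\delta$ and $1/(n\delta)$ for $\delta'<\delta$.

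When $S=1$, (12) and $\alpha\ge1$ show that $\mathcal J$ is minimized at $1$ and that $\mathcal J(0)=\mathcal J(1)+\xi$. We may therefore take $\widehat\theta=0$. Its excess loss is $d\varepsilon+\xi=\Delta$. $\square$

### A.6. Proof of Claim iii

*Proof.* Use the family from A.5 with the parameters in one row of Table 1. Work on the event $S=1$, and take $\widehat\theta=-1$ there.

The difference $\widehat{\mathcal L}_n-\mathcal L$ equals $u\varepsilon$ at $1$, equals $-v\varepsilon$ at $-1$, and vanishes elsewhere. So all deviation premises other than P1 and P5 hold. Moreover, P1 holds exactly when $v\le1$, and P5 exactly when $u\le1$.

We have $\mathcal R=c$ away from $-1$, and P2 holds exactly when $\rho\ge1$. Premise P3 can be read directly from the table.

Every row has $\alpha\rho\le v$. By (12), $\mathcal J(-1)\le\mathcal J(\theta)$ for all $\theta\ne1$, so all optimality premises other than P4 hold. Premise P4 holds exactly when $d-v+\alpha\rho\le u+\alpha$. In the five rows, the two sides of this inequality are, in order,

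$$(2,2),\quad(2,2),\quad(\tfrac32,\tfrac32),\quad(3,2),\quad(3,3).$$

Each row therefore violates its designated premise and no other. Finally, $d>\alpha+1$ in every row, so

$$\mathcal L(\widehat\theta)-\mathcal L(\theta^*)=d\varepsilon+\xi>\Delta.\qquad\square$$
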